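# Why Width? Bit-Model Hardness with One Neuron per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doron-Arad and Mossel proved that, in the bit model, training a deep network with a polynomial activation and deciding a bit of its gradient are #P-hard. Their reductions copy an arbitrary arithmetic circuit into the network, so they place no bound on its width. We show that for every quadratic activation, and for every power $x^d$ with $d\ge2$, both lower bounds hold at the smallest possible width: the network can be a directed path. Given a Boolean circuit, we construct a network with one neuron per layer whose output on input $2$ contains the number of satisfying assignments as a block of binary digits. Consequently, BitSLP is #P-hard for programs with a single register and five fixed instructions, and so is deciding a digit of a time-varying logistic map. For an arbitrary non-linear polynomial activation, gradient bits are #P-hard at width three and Taylor coefficients are #P-hard at width one. The latter also holds for GELU and SiLU. A single neuron cannot hold two operands, so we do not simulate gates. Instead, we make the network trace a prescribed oscillatory function on the complex unit circle, and encode the count in one Fourier coefficient.

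## 1 Introduction

The bit model measures the cost of a neural network computation in operations on the binary encodings of rational numbers. In this model, Doron-Arad and Mossel [5] found a dichotomy between two families of activations. With piecewise-linear activations, exact backpropagation takes polynomial time, and the training problem $\mathsf{ERM}_{\rm bit}$ is in NP. With any non-linear polynomial activation, both $\mathsf{ERM}_{\rm bit}$ and Backprop-Bit, the problem of deciding a given bit of a gradient coordinate, are #P-hard.

They identify depth and the activation as the causes of this hardness. Their proof also uses a third resource. It replaces every gate of a straight-line program by a gadget, and the network must be wide enough to carry every value that will be needed later.

The simplest model of exploding and vanishing gradients has no such storage. It is the scalar recursion
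$$x_t=\sigma(w_tx_{t-1}+b_t),$$
in which each layer overwrites the only number in memory. Its values can become exponentially long, but length alone does not imply hardness. Repeatedly squaring a power of two, for example, is a *benign* overflow in the terminology of [5]. This leads to our question:

> *How narrow can a network be while its overflow remains computationally hard?*

We show that one neuron per layer suffices, already for $\sigma(x)=x^2$.

### 1.1 Main Results

A *$\sigma$-chain* is the recursion above, with rational parameters, followed by an affine output neuron. A *power activation* is a polynomial $a(x+b)^d+c$ with $a,b,c\in\mathbb Q$, $a\neq0$ and $d\ge2$. Every rational quadratic is a power activation. We write $\#C$ for the number of satisfying assignments of a Boolean circuit $C$, and $\mathrm{bit}_j(q)=\lfloor |q|/2^j\rfloor \bmod 2$ for $j\in\mathbb Z$.

**Theorem 1.1.** *Fix a power activation $\sigma$. Given a Boolean circuit $C$ with $\nu$ inputs, one can construct in polynomial time a $\sigma$-chain $f$ and integers $j\ge0>j'$ such that*
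$$\#C=\sum_{i=0}^{\nu}2^i\,\mathrm{bit}_{j+i}\big(f(2)\big)=\sum_{i=0}^{\nu}2^i\,\mathrm{bit}_{j'+i}\big(f(1/2)\big).$$
*On inputs in $[-1,1]$, all neuron values are bounded by a constant depending only on $\sigma$. The first equality can also be achieved with $\sigma(x)=\max\{0,x\}^d$, for any $d\ge2$.*

Thus both #P-hardness theorems of [5] survive on a path. Throughout, #P-hardness is under polynomial-time Turing reductions.

**Theorem 1.2.** *Consider networks with activations in $\{\sigma,\mathrm{id}\}$.*

1. *For every power activation $\sigma$, Backprop-Bit is #P-hard on directed paths, with the square loss and one scalar sample.*
2. *For every power activation $\sigma$, $\mathsf{ERM}_{\rm bit}$ is #P-hard on directed paths, with any fixed promise gap. The loss and the input/output convention are those of the reduction in [5].*
3. *For every non-linear $\sigma\in\mathbb Q[x]$, Backprop-Bit is #P-hard on layered networks of width three.*

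The construction also strengthens the theorem on which [5] rests, the #P-hardness of BitSLP [2]. The first part below shows that large constants are unnecessary.

**Corollary 1.3.** *Deciding a given bit of either of the following numbers is #P-hard.*

1. *The result of applying to $x=2$ a given sequence of instructions from*
$$x\gets x^2,\qquad x\gets2x,\qquad x\gets x/2,\qquad x\gets x+1,\qquad x\gets x-1.$$
2. *The last term of the logistic recursion $x_0=1/4$, $x_t=r_tx_{t-1}(1-x_{t-1})$, for given positive rationals $r_1,\dots,r_T$.*

Only the step that turns a coefficient into binary digits needs an exact power. The rest of the argument applies much more widely.

**Theorem 1.4.** *Let $\sigma$ be any non-linear polynomial in $\mathbb Q[x]$, or GELU, or SiLU. Given a $\sigma$-chain $f$ and an integer $K$ in binary, it is #P-hard to approximate $f^{(K)}(0)/K!$ within additive error $1/5$.*

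| Problem | Reductions of [2, 5] | This paper |
|---|---|---|
| Backprop-Bit, power activation | unrestricted width | width 1 |
| $\mathsf{ERM}_{\rm bit}$, power activation | unrestricted graph | path |
| Backprop-Bit, any non-linear polynomial | unrestricted width | width 3 |
| BitSLP | general programs | one register |

*Table 1: Instances on which each problem is #P-hard.*

### 1.2 Discussion

**Width two versus width one.** For the square activation, width two can be reached by standard means. The coefficients of $\prod_i(1+z^{a_i})$ count subset sums, and one neuron can hold the partial product while another builds the next factor. At width one there is no place for a partial product. Our substitute is a tiny perturbation of the value that is being squared. Successive perturbations barely interact, and a long final run of squarings amplifies all of them together. The low-order part of the single register thus acts as a multiplicative accumulator.

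**Precision.** As in [5], the hard digits lie exponentially far from the binary point. Our results concern exact arithmetic, and they do not imply that floating-point evaluation is hard.

**Loss functions and dimensions.** We keep the loss of [5] because an arbitrary polynomial-time loss gives hardness by padding alone. Let a machine decide an EXP-complete language in time $2^{|y|^c}$. Define the loss of a prediction $\hat y$ on a label $y$ to be $0$ if the machine accepts $y$ within as many steps as $\hat y$ has bits, and $1$ otherwise. A path of $|y|^c$ squaring neurons can then fit the sample $(2,y)$ exactly when $y$ is in the language. In Theorem 1.2, by contrast, the loss only tests an equality or reads a bit. With this loss, our training instances have an input and an output at every vertex, as do those of [5].

**Remaining cases.** We do not determine whether gradient bits are hard at widths one and two for every non-linear polynomial. We also do not classify the sign problem at width one. Even without biases, it includes the comparison of products of powers with binary exponents, which is solved in polynomial time in [7] under number-theoretic conjectures.

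### 1.3 Related Work

**Bit-model hardness and SLPs.** The closest results are those of [5] and of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2]. We take from [2] the idea of reading a coefficient from the digits of a value, by Kronecker substitution. From [5] we take the zero-weight edge that turns an output into a gradient, and the auxiliary samples that force parameters. For upper bounds on BitSLP and PosSLP, see [1, 8]. Our new ingredients are Lemmas 3.2 and 3.3.

**Few registers and narrow networks.** Ben-Or and Cleve [3] evaluate arithmetic formulas with three registers. Bournez, Cohen, Cohen and Wurm [4] show that verification of ReLU networks is NP-complete at width four and polynomial at width one. They also show that counting zeros on a Cantor-like input set is #P-complete at width three. Their problems range over exponentially many inputs, whereas we evaluate the network once. Rojas and Yampolsky [10] study the languages encoded by the infinite critical orbit of one logistic map, rather than the digits of a finite orbit.

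**Hard sums and integrals.** Counting the zeros of a cubic polynomial over $\mathbb F_2$ is #P-hard by Ehrenfeucht and Karpinski [6]. We include the short standard reduction. The encoding of a hard problem in a one-dimensional trigonometric integral goes back to Plaisted [9]. We need a different integrand, one that a chain can produce.

**Organization.** Section 2 fixes notation. Section 3 gives the three lemmas behind Theorem 1.1, and Section 4 specifies the gradient and training problems. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $e(u)=\exp(2\pi\mathrm iu)$. The coefficient of $z^K$ in a polynomial $F$ is
$$[z^K]F=\int_0^1F(e(u))\,e(-Ku)\,du.\tag{1}$$
In particular, a bound for $|F|$ on the unit circle bounds all its coefficients. The degree $d\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on the activation.

**Bit model.** Rationals are encoded as pairs of binary integers, and bit positions are given in binary. A rational is *dyadic* if its denominator is a power of two.

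**Chains.** A $\sigma$-chain of depth $T$ computes
$$x_0=x,\qquad x_t=\sigma(w_tx_{t-1}+b_t)\quad(t\in[T]),\qquad f(x)=w_{T+1}x_T+b_{T+1}.$$
A *$\sigma$-layer* is a map $A\circ\sigma\circ A'$, where $A$ and $A'$ are rational affine maps. Merging adjacent affine maps turns a composition of $T$ layers into a chain of depth $T$, in polynomial time. The parameters are always real, but our analysis evaluates chains at complex points.

## 3 Computational Complexity of Width-One Networks

The proof of Theorem 1.1 has three steps:
$$\#C\ \longrightarrow\ \text{an oscillatory integral}\ \longrightarrow\ \text{a coefficient of a chain}\ \longrightarrow\ \text{binary digits}.$$
The middle step determines which integrands we can use. For $z=\exp(\mathrm i\vartheta)$ and large $D$,
$$\Big(z+\frac{\lambda}{2D}(z^2-1)\Big)^D\approx z^D\exp(\mathrm i\lambda\sin\vartheta),\qquad \Big(z+\frac{\mu}{2D}(z-1)^2\Big)^D\approx z^D\exp\big(-\mu(1-\cos\vartheta)\big).$$
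Thus a quadratic map close to the identity can contribute a phase or a damping factor. Placing it after $m_i$ applications of $z\mapsto z^d$ replaces $\vartheta$ by $d^{m_i}\vartheta$. This suggests the following class.

**Definition 3.1.** A *profile* is a list of triples $(m_i,\mu_i,\lambda_i)$, $0\le i\le n$, of non-negative integers with $m_0\le\dots\le m_n$ and $\mu_i+\lambda_i>0$. The $m_i$ are written in unary and the other entries in binary. The *integrand* of the profile is
$$E(u)=\exp\sum_{i=0}^n\Big(\mathrm i\lambda_i\sin(2\pi d^{m_i}u)-\mu_i\big(1-\cos(2\pi d^{m_i}u)\big)\Big).$$

**Lemma 3.2.** *Given a Boolean circuit $C$, one can compute in polynomial time a profile with all $\mu_i\ge1$, and integers $\lambda\ge0$ and $\ell\ge1$, such that*
$$\left|\Gamma\int_0^1E(u)\,e(-\lambda u)\,du-\Big(\#C+\frac12\Big)\right|\le\frac1{32},\qquad\text{where }\ \Gamma=2^{\ell-1}\prod_{i=0}^n\sqrt{2\pi\mu_i}.$$
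*The value of $\ell$ is polynomial in the size of $C$.*

In the proof, the damping factors confine $u$ to numbers with only a few non-zero digits in a large base. The parities of these digits serve as Boolean variables. A single phase $\lambda\sin2\pi u$ then couples all the variables through the cubic term of the sine. The circuit's equations are stored in the digits of $2\pi^2\lambda/3$.

To realize a profile, choose an integer $m\ge m_n$ and put
$$D=d^m,\qquad D_i=d^{m-m_i},\qquad S=\sum_i(\mu_i+\lambda_i),\qquad\eta=S/D_n,$$
$$\alpha_i=\frac{\lambda_i}{D_i},\qquad\beta_i=\frac{\mu_i+\lambda_i}{2D_i},\qquad h_i^\circ(z)=z+\alpha_i(z-1)+\beta_i(z-1)^2.$$
Note that $0\le\alpha_i\le\eta$ and $0<\beta_i\le\eta$.

**Lemma 3.3.** *Let $h_0,\dots,h_n$ be polynomials with $h_i(z)=h_i^\circ(z)+O(\eta^2)$ for $|z|\le2$. Let $F$ be obtained by applying $z\mapsto z^d$ a total of $m$ times and inserting $h_0,\dots,h_n$ in order, with exactly $m_i$ power maps before $h_i$. Suppose that*
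$$\Delta:=(n+1)D\eta^2=(n+1)S^2d^{\,2m_n-m}$$
*is at most a sufficiently small constant. Then*
$$F(e(u))=e(Du)\,E(u)+O(\Delta)\qquad\text{for all real }u.$$
*Moreover, every initial part of the composition, including $F$, has modulus at most $3/2$ on the closed unit disc.*

The error decreases exponentially in $m$, so polynomial depth gives polynomially many bits of accuracy. The last step is a form of Kronecker substitution.

**Lemma 3.4.** *Let $s,k,\nu,K$ be non-negative integers, and let $P(z)=\sum_tc_tz^t$ be a polynomial with $c_t\in2^{-s}\mathbb Z$ and $|c_t|\le4$. Let $L\ge s+k+\nu+6$ be an integer. For either choice of sign, there are $M\in\mathbb Z$ and $|\xi|\le1/8$ such that*
$$2^{k\mp LK}P(2^{\pm L})=2^{\nu+1}M+2^kc_K+\xi.$$

Appendix A proves these lemmas and combines them.

## 4 Computational Complexity of Gradients and Training on a Path

We now state the two problems of [5] in the form needed for Theorem 1.2, which is proved in Appendix B.

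**Definition 4.1 (Backprop-Bit).** An instance consists of a network, a rational dataset, a loss, rational parameters $\theta$, an edge and a position $j$. The task is to compute $\mathrm{bit}_j$ of the derivative of the total loss at $\theta$ with respect to the weight of that edge.

**Definition 4.2 ($\mathsf{ERM}_{\rm bit}$ on a path).** The vertices are $0,\dots,T+1$, with activations $\sigma_t\in\{\sigma,\mathrm{id}\}$ and $\sigma_0=\mathrm{id}$. As in the reduction of [5], each vertex has an input and an output coordinate. On input $x\in\mathbb Q^{T+2}$, the prediction is
$$\hat y_0=x_0,\qquad\hat y_t=\sigma_t(x_t+w_t\hat y_{t-1}+b_t).$$
An *auxiliary* sample $(x,y)$ has loss $\mathbf 1[\hat y\ne y]$. A *main* sample has loss $\mathbf 1[\mathrm{bit}_j(\hat y_{T+1})\ne1]$, where $j\ge0$ is part of the instance $I$.

All weights and biases are trainable, subject to $|\mathrm{enc}(\theta)|\le C_1|I|^{C_2}$ for fixed $C_1,C_2\ge1$. For fixed integers $0\le a<b$, the promise problem is to distinguish optimal total loss at most $a$ from optimal total loss at least $b$.

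## References

[1] E. Allender, N. Balaji and S. Datta. Low-depth uniform threshold circuits and the bit-complexity of straight line programs. MFCS, 2014.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.

[3] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21(1), 1992.

[4] O. Bournez, J. Cohen, L. Cohen and A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.

[5] I. Doron-Arad and E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017, 2026.

[6] A. Ehrenfeucht and M. Karpinski. The computational complexity of (XOR, AND)-counting problems. ICSI technical report, 1990.

[7] K. Etessami, A. Stewart and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory* 6(2), 2014.

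[8] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[9] D. A. Plaisted. Some polynomial and integer divisibility problems are NP-hard. *SIAM J. Comput.* 7(4), 1978.

[10] C. Rojas and M. Yampolsky. The computational capacity of the logistic family. arXiv:2611.03028, 2026.

## A Deferred Proofs from Section 3

### Proof of Lemma 3.2

**From a circuit to a cubic.** Add two inputs $y,y'$ to $C$. Let $C'$ accept if $y=1$ and $C$ accepts, or if all inputs, including $y$ and $y'$, are zero. Then $\#C'=2\#C+1$.

Write $C'$ with NAND gates, and introduce a variable over $\mathbb F_2$ for each input and each gate, $\ell$ variables in total. The satisfying assignments correspond bijectively to the common zeros of polynomials $q_1(x),q_2(x),\dots$ of degree at most two, one for each gate and one for the output. With new variables $x'_j$, put
$$q(x,x')=\sum_jx'_j\,q_j(x).$$
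This polynomial has degree at most three and no constant term. Let $n$ be its total number of variables, and let $\mathrm{bias}(q)$ be the average of $(-1)^q$ over $\mathbb F_2^n$. Averaging over $x'$ first gives $\mathrm{bias}(q)=2^{-\ell}\#C'$. Hence
$$2^{\ell-1}\,\mathrm{bias}(q)=\#C+\tfrac12.\tag{2}$$

For a multiset $I$ of three elements of $[n]$, write $a_I=\prod_{i\in I}a_i$. Since $a^2\equiv a\pmod2$, we can pad each monomial of $q$ to degree exactly three. This gives a set $\mathcal Q$ of such multisets with
$$q(a\bmod2)\equiv\sum_{I\in\mathcal Q}a_I\pmod2\qquad\text{for all }a\in\mathbb Z^n.\tag{3}$$

**Construction of the profile.** For $i\in[n]$ let $g_i=i+4n^2i^2+16n^4i^3$, and let $G=g_n$. Define digit positions
$$p_0=0,\qquad p_i=2G+g_i\quad(i\in[n]),\qquad p_{n+1}=5G.$$
These increase strictly, and $2G<p_i\le3G$ for $i\in[n]$.

The sums $p_I=\sum_{i\in I}p_i$ are distinct for distinct three-element multisets $I$. Indeed, $\sum_{i\in I}i$ and $\sum_{i\in I}i^2$ are less than $4n^2$. So $p_I-6G$ determines the first three power sums of $I$, and these determine $I$ by Newton's identities.

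Let $W$ be the least power of $d$ that exceeds $c\,n^62^\ell$, for a sufficiently large constant $c$. Put
$$H=W^2,\qquad R=W^7,\qquad R_i=R^{p_i-p_{i-1}}\ge R\quad(i\in[n+1]).$$
Let $N_I\in\{1,3,6\}$ be the number of orderings of $I$, and set
$$A=\sum_{I\in\mathcal Q}\Big\lfloor\frac{R}{2N_I}\Big\rfloor R^{\,p_I-1}\le n^3R^{9G}.$$
Choose an integer $\lambda\ge0$ within $1$ of $3A/(2\pi^2)$. The profile is given by
$$d^{m_i}=R^{p_i},\qquad\mu_i=(R_{i+1}/W)^2\quad(0\le i\le n),\qquad\lambda_0=\lambda,\qquad\lambda_1=\dots=\lambda_n=0.$$
Since $G=O(n^7)$ and $\log W=O(\ell+\log n)$, it can be computed in polynomial time.

**Digit coordinates.** The function $E(u)e(-\lambda u)$ has period one, so we integrate over $J=[-\frac12,\frac12)$. Set $v_0=u$, and define $a_i\in\mathbb Z$, $v_i\in J$ and $t\in\mathbb R$ by
$$R_iv_{i-1}=a_i+v_i\quad(i\in[n]),\qquad t=R_{n+1}v_n.$$
Then $v_i\equiv d^{m_i}u\pmod1$, and
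$$u=u_0+tR^{-p_{n+1}},\qquad\text{where }u_0=\sum_{i=1}^na_iR^{-p_i}.$$
So $u\mapsto(a,t)$ is injective. Put $\Gamma_0=\prod_{i=0}^n\sqrt{2\pi\mu_i}$. On each piece where $a$ is constant,
$$\Gamma_0\,du=\big(\sqrt{2\pi}/W\big)^{n+1}dt.\tag{4}$$

Let $\mathcal B$ be the box of all $(a,t)\in\mathbb Z^n\times\mathbb R$ with $|a_i|\le H$ for all $i$ and $|t|\le H$. Every point of $\mathcal B$ comes from some $u\in J$. Indeed, solving the recursion backwards from $v_n=t/R_{n+1}$ gives
$$|v_i|\le2H/R<\tfrac12\qquad(0\le i\le n).\tag{5}$$

**Outside the box.** For $v\in J$ we have $1-\cos2\pi v\ge8v^2$. Also $|a_i+v_i|\ge|a_i|/2$. Therefore, for every $u$,
$$|E(u)|\le\exp\big(-2(\|a\|_2^2+t^2)/W^2\big).$$
Outside $\mathcal B$ we have $\|a\|_2^2+t^2\ge W^4$, so this is at most
$$\exp(-W^2)\exp\big(-(\|a\|_2^2+t^2)/W^2\big).$$
The sum of $\exp(-y^2/W^2)$ over $y\in\mathbb Z$ and its integral over $\mathbb R$ are both at most $3W$. By (4), the points outside $\mathcal B$ contribute at most $8^{n+1}\exp(-W^2)=O(1/W)$ to $\Gamma_0\int|E|$.

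**The modulus inside the box.** By (5) and the expansion $1-\cos2\pi v=2\pi^2v^2+O(v^4)$, for $i\in[n]$ we have
$$\mu_{i-1}(1-\cos2\pi v_{i-1})=\frac{2\pi^2(a_i+v_i)^2}{W^2}+O\Big(\frac{H^4}{W^2R^2}\Big)=\frac{2\pi^2a_i^2}{W^2}+O(1/W).$$
Likewise, $\mu_n(1-\cos2\pi v_n)=2\pi^2t^2/W^2+O(1/W)$. Hence
$$|E(u)|=\exp\big(-2\pi^2(\|a\|_2^2+t^2)/W^2\big)\,\big(1+O(n/W)\big).\tag{6}$$

**The phase inside the box.** Here $|u|,|u_0|\le2HR^{-2G-1}$ and $|u-u_0|\le HR^{-5G}$. The argument of $E(u)e(-\lambda u)$ is
$$\lambda(\sin2\pi u-2\pi u)=-2\pi\cdot\frac{2\pi^2\lambda}{3}\,u^3+O(\lambda|u|^5).$$
We replace this by $-2\pi Au_0^3$. The three resulting errors are bounded by
$$\lambda|u|^5=O\big(n^3(H/R)^5\big),\qquad\Big|\frac{2\pi^2\lambda}3-A\Big|\,|u|^3=O\big((H/R)^3\big),\qquad A\,|u^3-u_0^3|=O(n^3H^3/R^2).$$
Each is $O(n^3/W)$. Expanding the cube gives
$$Au_0^3=\sum_{I\in\mathcal Q}\sum_{I'}\Big\lfloor\frac R{2N_I}\Big\rfloor N_{I'}\,a_{I'}\,R^{\,p_I-p_{I'}-1},$$
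where $I'$ ranges over all three-element multisets. There are at most $n^6$ terms, of three kinds.

- If $p_I>p_{I'}$, the term is an integer.
- If $p_I<p_{I'}$, its absolute value is at most $3H^3/R=3/W$.
- If $p_I=p_{I'}$, then $I=I'$, and the term is within $6H^3/R=6/W$ of $a_I/2$.

Thus $Au_0^3$ is within $O(n^6/W)$ of $\frac12\sum_{I\in\mathcal Q}a_I$ modulo one. By (3), the phase factor of $E(u)e(-\lambda u)$ is
$$(-1)^{q(a\bmod2)}\big(1+O(n^6/W)\big).\tag{7}$$

**Completing the estimate.** Let $\gamma(y)=(\sqrt{2\pi}/W)\exp(-2\pi^2y^2/W^2)$, the centered Gaussian density with standard deviation $W/(2\pi)$. By (4), (6) and (7), the box contributes
$$\sum_{a\in([-H,H]\cap\mathbb Z)^n}\int_{-H}^H\Big((-1)^{q(a\bmod2)}+O(n^6/W)\Big)\,\gamma(a_1)\cdots\gamma(a_n)\,\gamma(t)\,dt$$
to $\Gamma_0\int E(u)e(-\lambda u)\,du$.

Chebyshev's inequality gives $\int_{-H}^H\gamma=1+O(1/W)$. The function $\gamma$ is unimodal with maximum $O(1/W)$. Comparing sums with integrals, its sum over the even integers of $[-H,H]$ is $\frac12+O(1/W)$, and the same holds for the odd integers. So each parity vector receives mass $2^{-n}(1+O(n/W))$. Adding the contribution from outside the box, we obtain
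$$\Gamma_0\int_0^1E(u)\,e(-\lambda u)\,du=\mathrm{bias}(q)+O(n^6/W).$$
Multiply by $2^{\ell-1}$ and apply (2). By the choice of $W$, the error is at most $1/32$. ∎

### Proof of Lemma 3.3

Fix $u\in\mathbb R$, and put
$$\vartheta_i=2\pi d^{m_i}u,\qquad\zeta_i=\exp(\mathrm i\vartheta_i),\qquad\varphi_i=\mathrm i\lambda_i\sin\vartheta_i-\mu_i(1-\cos\vartheta_i).$$
Then $\mathrm{Re}\,\varphi_i\le0$ and $\sum_i|\varphi_i|\le2S$. Since $D\eta\ge1$, we have $\eta\le\Delta$, so $\eta$ is small. Write $h_i^\circ(z)=z(1+\psi_i(z))$, where
$$\psi_i(z)=\alpha_i(1-1/z)+\beta_i(z-2+1/z).$$
Direct substitution gives
$$\psi_i(\zeta_i)=\mathrm i\alpha_i\sin\vartheta_i-(2\beta_i-\alpha_i)(1-\cos\vartheta_i)=\varphi_i/D_i.$$

**One inserted map.** Suppose that $z=\zeta_i\exp(\omega/D_i)$ with $|\omega|\le3S$. Then $z=\zeta_i+O(\eta)$. Near the unit circle, both $\psi_i$ and $\psi_i'$ are $O(\eta)$. Hence
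$$h_i(z)=z\big(1+\varphi_i/D_i+O(\eta^2)\big)=z\exp\big(\varphi_i/D_i+O(\eta^2)\big).$$
So there is a constant $c$ such that
$$h_i(z)=\zeta_i\exp(\omega'/D_i)\qquad\text{for some $\omega'$ with}\qquad|\omega'-\omega-\varphi_i|\le cD\eta^2.\tag{8}$$

**The whole composition.** Assume $c\Delta\le1/4$. We show by induction that, on input $e(u)$, the value after $h_i$ is $\zeta_i\exp(\omega_i/D_i)$, where
$$\big|\omega_i-(\varphi_0+\dots+\varphi_i)\big|\le c(i+1)D\eta^2\le c\Delta.\tag{9}$$
Set $\omega_{-1}=0$. The input to $h_i$ is $\zeta_i\exp(\omega_{i-1}/D_i)$. This is clear for $i=0$. For $i\ge1$, it holds because the power maps between $h_{i-1}$ and $h_i$ raise to the power $D_{i-1}/D_i$. By the induction hypothesis, $|\omega_{i-1}|\le2S+1\le3S$. So (8) applies and gives (9).

The remaining power maps raise to the power $D_n$. Therefore
$$F(e(u))=e(Du)\exp(\omega_n)=e(Du)\,E(u)\exp(O(\Delta)).$$
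Since $|E(u)|\le1$, the first assertion follows.

Every intermediate value has modulus either $1$ or $\exp(\mathrm{Re}\,\omega_i/d^{\,l})$ for some $i$ and some $l\ge0$. By (9), this is at most $\exp(1/4)<3/2$. The maximum principle extends the bound from the circle to the disc. ∎

### Proof of Lemma 3.4

The left-hand side equals $\sum_t2^kc_t\,2^{\pm L(t-K)}$. Each term with $\pm(t-K)>0$ is an integer multiple of $2^{L-s}$, and hence of $2^{\nu+1}$. The terms with $\pm(t-K)<0$ have total absolute value at most
$$2^{k+2}\sum_{l\ge1}2^{-lL}\le2^{k+3-L}\le\tfrac18.$$
The remaining term is $2^kc_K$. ∎

### Proof of Theorem 1.1

If $\sigma(x)=a(x+b)^d+c$, then $z^d=(\sigma(z-b)-c)/a$ is a $\sigma$-layer. This substitution changes the neuron values by a fixed affine map. So it suffices to treat $\sigma(x)=x^d$.

**Construction of the layers.** Apply Lemma 3.2, and use the notation of Lemma 3.3. Choose dyadic numbers $\tilde\alpha_i\ge0$ and $\rho_i>0$, with $O(m)$ bits, such that
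$$|\tilde\alpha_i-\alpha_i|\le\eta^2,\qquad\Big|\tbinom d2\rho_i-\beta_i\Big|\le\eta^2.$$
Define the $\sigma$-layer
$$h_i(z)=1+(1+\tilde\alpha_i)\,\frac{\big(1+d\rho_i(z-1)\big)^d-1}{d^2\rho_i}.$$
By the binomial theorem,
$$h_i(z)=1+(1+\tilde\alpha_i)\Big((z-1)+\sum_{l=2}^d\tbinom dl\,d^{\,l-2}\rho_i^{\,l-1}(z-1)^l\Big).$$
So $h_i$ has dyadic coefficients and maps $[1,\infty)$ into itself. Since $\tilde\alpha_i,\rho_i=O(\eta)$, it also satisfies $h_i=h_i^\circ+O(\eta^2)$ on $|z|\le2$.

Take $m$ large enough that Lemma 3.3 applies with error at most $1/(32\Gamma)$. A polynomial value suffices, because $m_n$, $\log S$ and $\log\Gamma$ are polynomially bounded. Let $F$ be the resulting chain, and let $K=D+\lambda$. By (1) and Lemmas 3.2 and 3.3,
$$\big|\Gamma\cdot[z^K]F-(\#C+\tfrac12)\big|\le\tfrac1{16}.\tag{10}$$
Compute an integer $k\ge0$ and a dyadic $\kappa\in(0,1]$ with $|2^k\kappa-\Gamma|\le1/32$, where $k$ and the bit-length of $\kappa$ are polynomial. Since $|[z^K]F|\le3/2$,
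$$\big|2^k\kappa\cdot[z^K]F-(\#C+\tfrac12)\big|\le\tfrac18.\tag{11}$$

**Reading the coefficient.** Let $P=\kappa F+2$. Its coefficients have absolute value at most $4$, and $[z^K]P=\kappa[z^K]F$ because $K\ge1$.

Let $B$ be a polynomially bounded integer such that $\kappa$ and all coefficients of the $h_i$ lie in $2^{-B}\mathbb Z$. Applying one of our layers to a polynomial with coefficients in $2^{-s'}\mathbb Z$ gives coefficients in $2^{-(ds'+B)}\mathbb Z$. Hence the coefficients of $P$ lie in $2^{-s}\mathbb Z$ for $s=Bd^{\,m+n+1}$.

Let $L$ be the least power of $d$ with $L\ge s+k+\nu+6$, and define
$$f(x)=P(x^L).$$
This prepends $\log_dL$ power layers, so $f$ is a chain that can be constructed in polynomial time. The integers $K$ and $L$ have polynomially many bits.

All layers of $F$ preserve $[1,\infty)$, so $f(2)>0$. Also $f(1/2)\ge2-3/2>0$. By Lemma 3.4 and (11), each of the positive numbers
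$$2^{k-LK}f(2)\qquad\text{and}\qquad2^{k+LK}f(1/2)$$
is within $1/4$ of $\#C+\frac12$ modulo $2^{\nu+1}$. Their integer parts are therefore congruent to $\#C$ modulo $2^{\nu+1}$. Since $0\le\#C\le2^\nu$, the two equalities hold with $j=LK-k$ and $j'=-LK-k$.

**Bounded values and rectified powers.** Let $x$ be complex with $|x|\le1$. By Lemma 3.3, the input $z$ of every layer satisfies $|z|\le3/2$. The preactivation in that layer is $z$ or $1+d\rho_i(z-1)$, so
$$\text{every hidden preactivation has modulus at most }2.\tag{12}$$
Hence the hidden values are bounded by $2^d$, and the output by $4$. On input $2$, every preactivation is at least $1$, so replacing $x^d$ by $\max\{0,x\}^d$ leaves $f(2)$ unchanged. ∎

## B Deferred Proofs from Section 4

### Proof of Theorem 1.2

By Theorem 1.1, it suffices to reduce from computing $\mathrm{bit}_j(f(2))$, where $f$ is a chain with a power activation and $j\ge0$.

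**Part 1.** Following [5], append an identity neuron with weight $w$ and bias $0$, and use the sample $(2,-1)$. The square loss is $\frac12(wf(2)+1)^2$. Its derivative at $w=0$ is $f(2)$.

**Part 2.** Let $\theta^*=(w_t^*,b_t^*)_{t\in[T+1]}$ be the parameters of $f$. Use the path with $\sigma_1=\dots=\sigma_T=\sigma$ and $\sigma_0=\sigma_{T+1}=\mathrm{id}$. Fix rationals $\xi_0,\dots,\xi_d$ at which $\sigma$ takes pairwise distinct values.

For each $t\in[T+1]$ and $0\le r\le d$, prescribe the preactivations
$$z_{t-1}=\xi_r,\qquad z_t=w_t^*\sigma_{t-1}(\xi_r)+b_t^*,\qquad z_l=0\quad(l\ne t-1,t).$$
Add the auxiliary sample $(x,y)$ given by
$$y_l=\sigma_l(z_l),\qquad x_0=z_0,\qquad x_l=z_l-w_l^*y_{l-1}-b_l^*\quad(l\ge1).$$
It has polynomial bit-length, satisfies $x_t=0$, and is fitted exactly by $\theta^*$. Add also the main sample with input $(2,0,\dots,0)$.

Suppose that $\theta$ fits every auxiliary sample. Then, for each $t$,
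$$\sigma_t(w_th+b_t)=\sigma_t(w_t^*h+b_t^*)$$
at the $d+1$ distinct points $h=\sigma_{t-1}(\xi_r)$. Both sides have degree at most $d$ in $h$, so they agree identically. On the main sample, $\theta$ therefore outputs $\hat y_{T+1}=f(2)$.

Repeat every sample $\max\{b,|\mathrm{enc}(\theta^*)|\}$ times. Then $\theta^*$ satisfies the encoding bound. The optimal loss is $0$ if $\mathrm{bit}_j(f(2))=1$, and at least $b$ otherwise.

**Part 3.** Let $\sigma$ have degree $d$. Its finite difference of order $d-2$,
$$Q(z)=\sum_{l=0}^{d-2}(-1)^{d-l}\tbinom{d-2}{l}\,\sigma(z+l),$$
has degree exactly two, so it is a power activation. Apply Part 1 to $Q$, and replace each $Q$-neuron by $d-1$ layers of three neurons. In each layer, one identity neuron carries $z$, a second carries the partial sum, and a $\sigma$-neuron evaluates the next term. The last addition is absorbed into the following affine map. The output and the distinguished gradient coordinate are unchanged. ∎

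## C One-Register Programs and the Logistic Map

### Proof of Corollary 1.3

Take $d=2$, and take the profile and the number $\Gamma$ from Lemma 3.2. Using binary expansions, split each triple $(m_i,\mu_i,\lambda_i)$ into triples of the forms $(m_i,2^l,0)$ and $(m_i,0,2^l)$. The new profile has polynomial size and the same integrand.

Apply Lemma 3.3 to the new profile with $h_i=h_i^\circ$. For a polynomial value of $m$, we obtain $F$ and $K$ satisfying (10). Put $c_K=[z^K]F$, which is positive by (10). Every $h_i^\circ$ now has dyadic coefficients, and its leading coefficient $\beta_i$ is a power of two.

Choose a polynomially bounded $k$ with $2^k\ge32\Gamma$. Choose a power of two $L$ as in the proof of Theorem 1.1, with $k+3$ in place of $\nu$.

**Part 1.** Since $F(2^L)>0$, Lemma 3.4 shows that its digits in positions $LK-k,\dots,LK+3$ give $\lfloor2^kc_K+\xi\rfloor$ modulo $2^{k+4}$. As $|c_K|\le3/2$, they determine this integer. They therefore give $c_K$ within $2^{1-k}\le1/(16\Gamma)$, which determines $\#C$ by (10).

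It remains to compute $F(2^L)$ from $2$ with the five instructions. Completing the square gives $h_i^\circ(z)=\beta_i(z+b)^2+c$, with dyadic $b$ and $c$ of polynomial bit-length. Multiplication by $\beta_i$ takes polynomially many halvings. Adding an integer $p$ takes $O(\log(2+|p|))$ instructions, by recursion on
$$x+p=2(x/2+p')+\epsilon,\qquad\text{where }p=2p'+\epsilon,\quad\epsilon\in\{-1,0,1\},\quad|p'|\le|p|/2.$$
To add $p/2^l$, double $l$ times, add $p$, and halve $l$ times. The whole program has polynomial length.

**Part 2.** Let $T$ be the number of layers in $z\mapsto F(z^L)$. In the coordinate $y=1-z$, the maps $z^2$ and $h_i^\circ$ become
$$y\mapsto2y\Big(1-\frac y2\Big)\qquad\text{and}\qquad y\mapsto(1+\alpha_i)\,y\Big(1-\frac{\beta_i}{1+\alpha_i}\,y\Big).$$
So the computation has the form $y_t=a_ty_{t-1}(1-b_ty_{t-1})$, with positive rationals $a_t,b_t$ and $b_1=1/2$. Set $b_{T+1}=1$ and $x_t=b_{t+1}y_t$. Then
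$$x_t=r_tx_{t-1}(1-x_{t-1}),\qquad r_t=a_tb_{t+1}/b_t>0.$$
The input $z=1/2$ gives $x_0=1/4$ and $x_T=1-F(2^{-L})$.

Now $|x_T|=P(2^{-L})$ for one of the two polynomials $P=\pm(1-F)$. By Lemma 3.4, the digits of $x_T$ in positions $-LK-k,\dots,-LK+3$ give $[z^K]P=\mp c_K$ within $2^{1-k}$, as in Part 1. Since $c_K>0$, taking the absolute value approximates $c_K$ equally well, and this determines $\#C$. ∎

## D Other Activations

### Proof of Theorem 1.4

**Approximating a power by one layer.** We first find $d\ge2$ with the following property. For any $\delta=2^{-l}$, one can construct in time polynomial in $l$ a $\sigma$-layer that is holomorphic on a neighborhood of the disc $|z|\le3$ and within $\delta$ of $z^d$ on that disc.

If $\sigma$ is a polynomial of degree $d$ with leading coefficient $r$, take
$$\frac{\sigma(Mz)}{rM^d}=z^d+O(1/M)$$
for a large integer $M$.

For the other two activations we take $d=2$ and use a non-degenerate minimum.

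- GELU is $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function. Here $\sigma'(-1)<0<\sigma'(0)$, and $\sigma''(x)=(2-x^2)\Phi'(x)>0$ on $[-1,0]$.
- SiLU is $\sigma(x)=x\,s(x)$, where $s(x)=1/(1+\exp(-x))$. Here $\sigma'(-2)<0<\sigma'(0)$, and $\sigma''(x)=s'(x)\big(2-x\tanh(x/2)\big)>0$ on $[-2,0]$.

In both cases there is a real $c$ with $\sigma'(c)=0<\sigma''(c)$, and $\sigma$ is holomorphic near $c$. The functions $\sigma,\sigma',\sigma''$ can be evaluated on these intervals in time polynomial in the number of digits. Since $\sigma''$ is bounded away from zero there, bisection computes $c$, and hence $\sigma(c)$ and $\sigma''(c)$, in polynomial time as well. For small rational $\tau>0$ and $|z|\le3$,
$$\frac{2\big(\sigma(c+\tau z)-\sigma(c)\big)}{\sigma''(c)\,\tau^2}=z^2+O(\tau).$$
Rounding the three constants to rationals within $\tau^3$ adds an error $O(\tau)$ and gives the required layer.

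**Completing the reduction.** Let $g=2^k\kappa F$ be the chain with activation $x^d$ from (11), and let $T$ be its depth. Let $M\ge1$ bound the absolute values of its weights. As in (12), its hidden preactivations have modulus at most $2$ on the closed unit disc.

Replace each occurrence of $x^d$ in $g$ by the layer above, obtaining a $\sigma$-chain $f$. The map $z^d$ is $d3^{d-1}$-Lipschitz on $|z|\le3$. So an error $\varepsilon\le1$ in one preactivation causes an error of at most
$$M(d3^{d-1}\varepsilon+\delta)\le Md3^d\max\{\varepsilon,\delta\}$$
in the next preactivation, or in the output. Choose $\delta\le\frac18(Md3^d)^{-T}$, which needs only polynomially many bits.

By induction, on the closed unit disc every replacement layer receives an argument of modulus less than $3$. Hence $f$ is holomorphic on a neighborhood of that disc, and $|f-g|\le1/8$ on it. Cauchy's estimate and (11) give
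$$\left|\frac{f^{(K)}(0)}{K!}-\Big(\#C+\frac12\Big)\right|\le\frac14.$$
Any approximation of $f^{(K)}(0)/K!$ within $1/5$ therefore has integer part $\#C$. ∎
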